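# The exact query exponent of monotone sampling and approximate counting

Claude

*Autonomous unpublished manuscript*

**Abstract**

An *evaluator* for a nonnegative function $f$ on the $n$-dimensional Boolean cube returns $f(x)$ at any requested point $x$. We determine how many evaluator queries a randomized algorithm needs, when $f$ is monotone, to approximate $\sum_x f(x)$ to a small fixed relative error, or to sample approximately from the distribution proportional to $f$. Both tasks take $2^{cn+o(n)}$ queries in the worst case, where $h$ is the binary entropy function and

$$c=\max_{0<z\le 1/2}h(z)\bigl(1-h(z/h(z))\bigr)\approx 0.1207 .$$

For monotone distributions given by evaluators, the same exponent governs estimating the entropy to a small additive constant and testing whether two distributions are identical or far apart.

Our algorithm also runs in time $2^{cn+o(n)}$ and polynomial space. It gives randomized approximation schemes running in time $1.088^n$, up to polynomial factors, for counting independent sets in $n$-vertex graphs and hypergraphs, and satisfying assignments of $n$-variable monotone circuits, Horn formulas and 2-CNF formulas. The best earlier bounds known to us are $1.1869^n$ for independent sets in general graphs and $2^{n/2}$ for general monotone functions.

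## 1 Introduction

We study what can be computed about a monotone distribution over $\{-1,1\}^n$ by asking for the weights of individual points. This kind of access is often the only one available. It is easy to check whether a set of vertices of a graph is independent, for example, but hard to produce a random independent set or to estimate how many there are. Without any assumption on the weights, such tasks need $\Omega(2^n)$ queries, since all the weight may sit on one unknown point. Monotonicity prevents this, and the question is how much it saves.

Rubinfeld and Servedio [16] compared two kinds of access to a monotone distribution: a *generator*, which supplies random draws, and an *evaluator*, which reports the probability of a chosen point. They showed that an evaluator makes it easy to test identity to a known distribution. They also proved that it leaves other problems hard. Their bounds include $2^{\Omega(\sqrt n)}$ queries for comparing two unknown distributions and $2^{\Omega(n)}$ queries for approximating the entropy within a small constant factor.

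Both of these problems become easy when a generator and an evaluator are available together [2, 4]. The basic problem is therefore to build a generator out of an evaluator.

**Our results.** We determine the exponent of this problem. Given an evaluator for any nonnegative monotone function, normalized or not, our randomized algorithm estimates the total weight within a factor $1\pm\epsilon$ and samples to within $L_1$ error $\epsilon$. It takes time $2^{cn+O(\sqrt{n\log n})}\,\mathrm{poly}(1/\epsilon)$ and polynomial space, where $2^c\approx1.0873$ (Theorem 3). Conversely, both tasks need $2^{cn}/\mathrm{poly}(n)$ queries already for $\epsilon=1/2$ (Theorem 9).

We prove these results in a more general form, in which each coordinate equal to $-1$ multiplies the weight by a fixed rational $\lambda>0$. This covers the probability of a monotone event under i.i.d. biased bits, and the hard-core model at fugacity $\lambda$. For each $\lambda$ we find the exact query exponent $c_\lambda$, and it is always less than 1.

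There are two groups of consequences. First, for every fixed $0<\epsilon\le1$, testing whether two monotone distributions are equal or $\epsilon$-far has evaluator complexity $2^{cn+o(n)}$. So does estimating the entropy of a monotone distribution to within $\pm\epsilon$ (Theorem 10).

Second, although the algorithm uses nothing but monotonicity, it improves on algorithms designed for particular counting problems (Theorem 11). The table omits polynomial factors.

| Approximate counting problem | Best earlier bound known to us | This paper |
|---|---|---|
| Independent sets in general graphs | $1.1869^n$ [7] | $1.088^n$ |
| Solutions of a 2-CNF formula | $1.2373^n$ [7] | $1.088^n$ |
| Solutions of a monotone circuit, or of a Horn formula of unbounded width | $2^{n/2}$ (see below) | $1.088^n$ |

Our lower bounds concern oracle access only. We do not claim that these running times are optimal for explicitly given graphs or formulas.

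**Our techniques.** The main case is counting a family of sets that is closed under taking subsets. We consider the tree of all ways to build a member of the family one element at a time, in every possible order. We explore a random subtree, with branching probabilities chosen so that at most one node per level is visited in expectation. This gives an unbiased estimator that runs in expected polynomial time.

Estimators of this kind go back to Knuth [11] and Purdom [15], and are related to the "go with the winners" method [1]. On a general tree they can have enormous variance, because most leaves may descend from a tiny part of some level. Monotonicity limits this effect. The Kruskal–Katona theorem [10, 12] says that a large family of $k$-sets has many $j$-subsets. We prove a robust form of it: a collection of $j$-sets much smaller than the Kruskal–Katona bound cannot capture even an inverse polynomial share of the $j$-subsets, counted with multiplicity. A truncated version of the second moment method for percolation on trees [14] then bounds the error.

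The worst case in this analysis is a subcube hidden behind a Hamming ball of about the same weight. This is the construction that Rubinfeld and Servedio used for their evaluator lower bounds. Our lower bounds use their construction with optimized parameters, and our algorithm shows that no other construction gives a larger exponent.

**Other related results.** The $2^{n/2}$ bound comes from enumerating the solutions if there are few and sampling uniformly from the cube if there are many; see Thurley [18]. Clinch, Gaspers, Mackenzie and Wang [7] combine that idea with branching algorithms. Before their work, Goldberg, Lapinskas and Richerby [8] gave a deterministic $1.2041^n$-time approximation scheme for independent sets. For bipartite graphs, Liu and Yin [13] have a subexponential algorithm, which we do not improve. Monotone distributions on the cube have also been studied with random draws [17] and with subcube conditioning [5].

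Bollobás and Eccles [3] study partial shadows, and Chao and Yu [6] prove Kruskal–Katona bounds by entropy methods. Our Lemma 5 is a one-sided analogue of Mrs. Gerber's lemma [20], of the type studied by Witsenhausen and Wyner [19]. The reduction from sampling to counting is due to Jerrum, Valiant and Vazirani [9].

**Outline of paper.** Section 2 sets up notation and defines the exponents. Section 3 presents the algorithm, and Section 4 the matching lower bounds. Section 5 treats testing problems, and Section 6 treats explicit counting problems.

## 2 Preliminaries

We identify a point of $\{-1,1\}^n$ with the set $S\subseteq[n]$ of its coordinates equal to $-1$. A function $f:2^{[n]}\to\mathbf R_{\ge0}$ is then *monotone* if $f(S)\ge f(S')$ whenever $S\subseteq S'$. A family $F$ of sets is *down-closed* if its indicator function is monotone. We write $F_j$ for the members of $F$ of size $j$.

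Throughout, $\lambda>0$ is a fixed rational number, and implied constants may depend on it. For a monotone $f$ that is not identically zero, let

$$Z_\lambda(f)=\sum_S f(S)\lambda^{|S|},\qquad p_{f,\lambda}(S)=\frac{f(S)\lambda^{|S|}}{Z_\lambda(f)} .$$

We write $Z_\lambda(F)$ when $f$ is the indicator of $F$. The main case is $\lambda=1$. An evaluator query, an arithmetic operation and a biased coin toss each count as one step. We assume that $n$ is sufficiently large, since bounded $n$ can be handled by enumeration.

Logarithms are base 2, and $h(u)=-u\log u-(1-u)\log(1-u)$. The entropy of a distribution $p$ is $H(p)$. For real $0\le j\le D$ put

$$\Phi(D,j)=D\,h(j/D),\qquad \Phi(0,0)=0 .$$

The partial derivatives are $\partial_D\Phi=\log\frac{D}{D-j}$ and $\partial_j\Phi=\log\frac{D-j}{j}$. They give the first three parts of the following fact. The fourth is the usual estimate for binomial coefficients.

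**Fact 1**

1. *$\Phi$ is concave in $j$ and nondecreasing in $D$. For $j>0$ it increases continuously from $0$ to $\infty$ as $D$ goes from $j$ to $\infty$.*
2. *If $D\le n$, then $\Phi(n,j)-\Phi(D,j)$ is nondecreasing for $j\in[0,D]$.*
3. *As $j$ goes from $0$ to $D\lambda/(1+\lambda)$, the function $\Phi(D,j)+j\log\lambda$ increases from $0$ to its maximum value $D\log(1+\lambda)$. This holds for every real $\lambda>0$.*
4. *For integers $0\le j\le D$ we have $2^{\Phi(D,j)}/(D+1)\le\binom Dj\le2^{\Phi(D,j)}$.*

Let $\bar z=\lambda/(1+\lambda)$. We define

$$\delta(z)=\frac{h(z)+z\log\lambda}{\log(1+\lambda)},\qquad c_\lambda=\max_{0\le z\le\bar z}\bigl[h(z)-\Phi(\delta(z),z)\bigr]. \tag{1}$$

Up to polynomial factors, a Hamming ball of radius $zn$ has the same weight as a subcube of dimension $\delta(z)n$.

The function $\delta$ is concave and increases strictly from $\delta(0)=0$ to $\delta(\bar z)=1$. Hence $z<\delta(z)<1$ for $0<z<\bar z$. The bracket in (1) therefore vanishes at both endpoints and lies strictly between 0 and 1 elsewhere. So $0<c_\lambda<1$, and the maximum is attained at an interior point. We write $c=c_1$.

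**Claim 2** *We have $0.1206<c<0.121$. In particular, $2^c<1.088$.*

**Proof:** Here $\delta=h$, and $z=1/8$ gives the lower bound. For the upper bound, note that $z/h(z)\in(0,1/2]$. Divide $[0,1/2]$ at the points $0.2$, $0.23$ and $0.26$. On each of the four pieces, $h(u)$ is at least its chord $\alpha+\beta u$. If $z/h(z)$ lies in that piece, the bracket in (1) is at most

$$(1-\alpha)h(z)-\beta z\le(1-\alpha)\log\bigl(1+2^{-\beta/(1-\alpha)}\bigr),$$

by Fact 1(3). The four resulting values are less than $0.114$, $0.1209$, $0.1209$ and $0.117$. ■

## 3 A counting and sampling algorithm

This section proves our main result.

**Theorem 3** *Fix a rational $\lambda>0$. There is a bound $T=2^{c_\lambda n+O(\sqrt{n\log n})}$ and there are randomized algorithms which, given $0<\epsilon\le1$ and an evaluator for a monotone $f\not\equiv0$, do the following:*

*(i) output a number that lies in $(1\pm\epsilon)Z_\lambda(f)$ with probability at least $4/5$, in $T\epsilon^{-2}\log(2/\epsilon)$ steps;*

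*(ii) output a set whose distribution is within $L_1$ distance $\epsilon$ of $p_{f,\lambda}$, in $T\log^2(2/\epsilon)$ steps.*

*Both algorithms store only $\mathrm{poly}(n,\log(1/\epsilon))$ numbers.*

Both algorithms are built on the procedure in Figure 1. Its repetition count $K$ is fixed in Section 3.2.

> **Algorithm** `Explore`$(F,N)$
>
> 1. Let $m=\lceil\lambda\rceil$, and let $M_j=\min\{\binom nj,\,N\lambda^{-j}\}$ for $0\le j\le n$.
> 2. Call `Visit`$(\emptyset)$ independently $K$ times. A call `Visit`$(S)$ with $|S|=j$ does the following.
>    - Add $\lambda^jM_j$ to a running total.
>    - For each $i\notin S$ with $S\cup\{i\}\in F$, toss $m$ independent coins with heads probability $\dfrac{M_j}{m(j+1)M_{j+1}}$. Call `Visit`$(S\cup\{i\})$ once for each head.
> 3. If the total number of calls ever exceeds $10(n+1)K$, stop and output 0. Otherwise output the running total divided by $K$.

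Figure 1: Estimating the weight of a nonempty down-closed family $F$, given an upper bound $N\ge Z_\lambda(F)$.

The heads probabilities are at most 1, because $M_j/M_{j+1}\le\max\{j+1,\lambda\}$.

### 3.1 A robust Kruskal–Katona bound

The analysis rests on the following theorem, which says that the subsets of a large family cannot concentrate on a small collection.

**Theorem 4** *There is an absolute constant $C$ with the following property. Let $1\le j\le k\le n$, let $G$ be a nonempty family of $k$-subsets of $[n]$, and define the real number $D\ge k$ by $\Phi(D,k)=\log|G|$. Let $\nu$ be the distribution of a uniform $j$-subset of a uniform member of $G$. Then for every family $A$ of $j$-sets and every $1\le L\le n$,*

$$\nu(A)\le(n+1)\Bigl(e^{-L}+|A|\,2^{-\Phi(D,j)+C\sqrt{nL}}\Bigr).$$

We derive it from an inequality about a single bit.

**Lemma 5** *For all $t,u\in(0,1]$ there are $a,b\in[0,1]$ such that $h(tp)\ge a\,h(p)+bp$ for every $p\in[0,1]$, with equality at $p=u$.*

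**Proof:** If $t=1$, take $a=1$ and $b=0$. If $u=1$, take $a=0$ and $b=h(t)$, and use the concavity of $h$.

Otherwise let $r(p)=\ln(1-tp)/\ln(1-p)$ for $0<p<1$. This is the average of the decreasing function $t(1-s)/(1-ts)$ over $s\in[0,p]$, weighted by $ds/(1-s)$. So $r$ is decreasing and takes values in $(0,t]$.

Set $a=r(u)$ and $g(p)=(h(tp)-a\,h(p))/p$. Since the derivative of $h(p)/p$ is $\log(1-p)/p^2$, we have

$$g'(p)=\frac{(r(p)-a)\log(1-p)}{p^2}.$$

This is negative for $p<u$ and positive for $p>u$. Thus $b=g(u)$ is the minimum of $g$ on $(0,1]$, which gives the inequality and the equality case. Finally, $b\le g(1)=h(t)\le1$, and $b\ge0$ because $h(tu)\ge t\,h(u)\ge a\,h(u)$. ■

**Proof of Theorem 4:** Let $t=j/k$ and $u=k/D$, and take $a,b$ from Lemma 5. Draw $X$ uniformly from $G$. Form $S$ by keeping each element of $X$ independently with probability $t$. By Fact 1(4), we have $|S|=j$ with probability at least $1/(k+1)$. Conditioned on this event, $S$ has distribution $\nu$. Therefore

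$$\nu(A)\le(n+1)\Pr[S\in A]. \tag{2}$$

View $X$ and $S$ as $0/1$ vectors, and reveal the pairs $(X_i,S_i)$ in order. Let $p_i=\Pr[X_i=1\mid X_{<i}]$. Given all earlier pairs, $X_i$ is Bernoulli$(p_i)$ and $S_i$ is Bernoulli$(tp_i)$. Let $\xi_i$ and $\zeta_i$ be minus the logarithms of the probabilities that these two Bernoulli laws give to the observed values of $X_i$ and $S_i$, respectively. Put

$$\Delta_i=\zeta_i-a\xi_i-bX_i,\qquad V=\sum_i\zeta_i .$$

We always have $\sum_i\xi_i=\log|G|=D\,h(u)$ and $\sum_iX_i=k=Du$. The equality case of Lemma 5 then gives

$$V=D\,h(tu)+\sum_i\Delta_i=\Phi(D,j)+\sum_i\Delta_i. \tag{3}$$

We first show that $V$ is rarely much smaller than $\Phi(D,j)$. Write $\mathbf E_i$ for expectation given the first $i-1$ pairs. By Lemma 5,

$$\mathbf E_i[\Delta_i]=h(tp_i)-a\,h(p_i)-bp_i\ge0 .$$

Also $\mathbf E_i[2^{\xi_i/2}]=\sqrt{p_i}+\sqrt{1-p_i}\le\sqrt2$, and the same bound holds for $\zeta_i$. Since $|\Delta_i|\le\xi_i+\zeta_i+1$, Cauchy–Schwarz gives $\mathbf E_i[2^{|\Delta_i|/4}]\le2$.

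Let $\theta_0=(\ln2)/8$. Using $e^y\le1+y+y^2e^{|y|}$, we get, for $0<\theta\le\theta_0$,

$$\mathbf E_i[e^{-\theta\Delta_i}]\le1+\theta^2\,\mathbf E_i\bigl[\Delta_i^2\,2^{|\Delta_i|/8}\bigr]\le e^{C_1\theta^2},$$

where $C_1$ is an absolute constant. Multiplying these bounds and applying Markov's inequality gives $\Pr[\sum_i\Delta_i<-y]\le\exp(C_1\theta^2n-\theta y)$. Take $\theta=\theta_0\sqrt{L/n}$ and $y=C\sqrt{nL}$, with $C=C_1\theta_0+1/\theta_0$. By (3),

$$\Pr[V<v]\le e^{-L},\qquad\text{where } v=\Phi(D,j)-C\sqrt{nL}. \tag{4}$$

Next we show that no single value of $S$ is likely to occur together with $V\ge v$. For every pair $(x,s)$ of positive probability, the chain rule gives

$$\Pr[X=x,S=s]=2^{-V(x,s)}\prod_{i=1}^n\Pr[X_i=x_i\mid X_{<i}=x_{<i},\,S_i=s_i].$$

For fixed $s$, the products on the right sum to at most 1 over $x$: sum out $x_n$, then $x_{n-1}$, and so on. Hence $\Pr[S=s,\,V\ge v]\le2^{-v}$. With (4) this gives $\Pr[S\in A]\le e^{-L}+|A|2^{-v}$, and (2) completes the proof. ■

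### 3.2 Analysis of `Explore`

Let $F$ be nonempty and down-closed, let $Z=Z_\lambda(F)$, and let $N\ge Z$. Then $Z\ge1$, $M_0=1$, and $|F_j|\le M_j$ for all $j$. We set

$$\gamma=\frac1{100n},\qquad \eta=\frac{\gamma}{30(n+1)},\qquad L=\ln\frac{2(n+1)^2}{\eta},$$

$$K_0=\frac{e^L}{\eta}\,2^{c_\lambda n+C\sqrt{nL}},\qquad K=\left\lceil\frac{(n+1)K_0}{\eta^2}\right\rceil .$$

Thus $K=2^{c_\lambda n+O(\sqrt{n\log n})}$. Any larger value within a polynomial factor serves equally well, so $K$ need not be computed exactly.

The exponent $c_\lambda$ enters through the next lemma. It compares $M_j$ with the bound of Theorem 4 for a level that carries significant weight.

**Lemma 6** *Suppose that $k\ge1$ and $\lambda^k|F_k|>\eta N$. Define $D\ge k$ by $\Phi(D,k)=\log|F_k|$. Then $M_j\le\eta^{-1}2^{\Phi(D,j)+c_\lambda n}$ for all $0\le j\le k$.*

**Proof:** Since $\log|F_k|\le\Phi(n,k)$, we have $D\le n$. For real $j$, put

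$$w(j)=\Phi(D,j)+j\log\lambda,\qquad W(j)=\Phi(n,j)+j\log\lambda .$$

The hypothesis says that $\log N<w(k)+\log(1/\eta)$. Hence

$$\log M_j+j\log\lambda\le\min\{W(j),w(k)\}+\log(1/\eta),$$

and it suffices to prove that

$$\min\{W(j),w(k)\}-w(j)\le c_\lambda n\qquad(0\le j\le k). \tag{5}$$

If $w(k)\le0$, concavity gives $w(j)\ge\min\{w(0),w(k)\}=w(k)$, and (5) holds.

Otherwise $0<w(k)\le D\log(1+\lambda)\le n\log(1+\lambda)$, by Fact 1(3). Choose $z\in(0,\bar z]$ with $\delta(z)\,n\log(1+\lambda)=w(k)$, and let $j^*=zn$. Then $W(j^*)=w(k)$ and $D\ge\delta(z)n\ge j^*$. Consequently

$$W(j^*)-w(j^*)\le\Phi(n,zn)-\Phi(\delta(z)n,zn)\le c_\lambda n .$$

For $j\le j^*$, this implies (5), because $W-w$ is nondecreasing by Fact 1(2). For $j^*\le j\le k$, concavity gives $w(j)\ge\min\{w(j^*),w(k)\}$. Therefore

$$w(k)-w(j)\le\max\{W(j^*)-w(j^*),\,0\}\le c_\lambda n,$$

which again implies (5). ■

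**Lemma 7** *If $N\ge Z$, then with probability at least $4/5$ the output of* `Explore`$(F,N)$ *is within $\gamma N$ of $Z$.*

**Proof:** Consider the tree whose root is labelled $\emptyset$, and in which a node labelled $S$ has $m$ children labelled $S\cup\{i\}$ for each $i\notin S$ with $S\cup\{i\}\in F$. Because $F$ is down-closed, every member of $F_j$ labels exactly $m^jj!$ nodes.

Ignore the cutoff in step 3 for now. One run of `Visit`$(\emptyset)$ keeps the edges of this tree independently and visits the component of the root. Each node at depth $j$ is visited with probability

$$\pi_j=\frac1{m^jj!\,M_j}.$$

Let $R_k$ be the number of nodes visited at depth $k$ in one run. Its mean is $\mu_k=|F_k|/M_k\le1$. By Markov's inequality, the cutoff is triggered with probability at most $1/10$.

A bar will denote the average over the $K$ runs. Without the cutoff, the output is $\sum_k\lambda^kM_k\bar R_k$, while $Z=\sum_k\lambda^kM_k\mu_k$. We claim that for every $k$,

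$$\lambda^kM_k\,\mathbf E|\bar R_k-\mu_k|\le3\eta N. \tag{6}$$

Given (6), the expected error is at most $3(n+1)\eta N=\gamma N/10$, and a second use of Markov's inequality proves the lemma.

For $k=0$, the left side of (6) is zero. If $\lambda^k|F_k|\le\eta N$, it is at most $2\lambda^kM_k\mu_k\le2\eta N$. So we may assume that Lemma 6 applies to $k$.

Let $\nu_j$ be the distribution of a uniform $j$-subset of a uniform member of $F_k$. Call a $j$-set $S$ *heavy* if $\nu_j(S)>K_0/M_j$. The empty set is not heavy, and there are at most $M_j/K_0$ heavy $j$-sets. For $1\le j\le k$, Theorem 4 and Lemma 6 give

$$\nu_j(\text{heavy sets})\le(n+1)\left(e^{-L}+\frac{2^{c_\lambda n+C\sqrt{nL}}}{\eta K_0}\right)=2(n+1)e^{-L}=\frac{\eta}{n+1}.$$

Call a node at depth $k$ *good* if no label on its path from the root, including its own, is heavy. For a uniform node at depth $k$, the label of its ancestor at depth $j$ has distribution $\nu_j$. Hence all but an $\eta$ fraction of the nodes at depth $k$ are good. Write $R_k=R'+R''$, where $R'$ counts the visited good nodes. Then $\mathbf E[R'']\le\eta\mu_k$.

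We now bound the second moment of $R'$. Let $s_k=m^kk!\,|F_k|$ be the number of nodes at depth $k$, so that $\mu_k=s_k\pi_k$. A node at depth $j$ with label $S$ has $s_k\nu_j(S)/(m^jj!)$ descendants at depth $k$. If $S$ is not heavy, this number is at most $K_0\pi_js_k$.

Two nodes at depth $k$ whose lowest common ancestor has depth $j$ are both visited with probability $\pi_k^2/\pi_j$. This includes the case of equal nodes, with $j=k$. Summing over ordered pairs of good nodes gives

$$\mathbf E[(R')^2]\le s_k\sum_{j=0}^k K_0\pi_js_k\cdot\frac{\pi_k^2}{\pi_j}\le(n+1)K_0\,\mu_k^2 .$$

The runs are independent, so

$$\mathbf E\bigl|\bar R'-\mathbf E R'\bigr|\le\mu_k\sqrt{(n+1)K_0/K}\le\eta\mu_k .$$

Also $\mathbf E|\bar R''-\mathbf ER''|\le2\eta\mu_k$. Since $\lambda^kM_k\mu_k=\lambda^k|F_k|\le N$, these two bounds prove (6). ■

### 3.3 Relative error, general weights and sampling

**Proof of Theorem 3:** A call to `Explore` takes $K\cdot\mathrm{poly}(n)$ steps, whether or not $N\ge Z$. Its recursion has depth at most $n$. Taking the median of $O(\log(1/\beta))$ calls reduces the failure probability in Lemma 7 to any desired $\beta$. We first describe what happens when all these medians are accurate.

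**Step 1: relative error for a family.** Start with $N=2^{\lceil n\log(1+\lambda)\rceil}\ge Z$, and estimate $Z$ to within $\gamma N$. If the estimate is at least $3N/8$, output it. In that case $Z\ge N/4$, so the relative error is at most $4\gamma$. Otherwise $Z<N/2$, and we halve $N$ and repeat. Since $Z\ge1$, this ends within $O(n)$ rounds. We abort if $N$ falls below 1, which can only follow an inaccurate median.

**Step 2: general monotone functions.** Define thresholds $\theta_r=f(\emptyset)(1+4\gamma)^{-r}$ for $0\le r\le R$, where $R=O(n^2)$ is large enough that $\theta_R\le4\gamma f(\emptyset)(1+\lambda)^{-n}$. Put $\theta_{R+1}=0$. Each family $F^{(r)}=\{S:f(S)\ge\theta_r\}$ with $r\le R$ is nonempty and down-closed. The function

$$\tilde f=\sum_{r=0}^R(\theta_r-\theta_{r+1})\mathbf 1_{F^{(r)}}$$

is $f$ rounded down to a threshold, so $(1-4\gamma)f-\theta_R\le\tilde f\le f$. As $Z_\lambda(f)\ge f(\emptyset)$, it follows that

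$$(1-8\gamma)Z_\lambda(f)\le Z_\lambda(\tilde f)\le Z_\lambda(f).$$

Applying Step 1 to each $F^{(r)}$ therefore estimates $Z_\lambda(f)$ with relative error at most $12\gamma\le1/(8n)$. By a union bound over the medians, failure probability $\beta$ costs $K\cdot\mathrm{poly}(n)\log(2/\beta)$ steps. The zero function is recognized by the single query $f(\emptyset)$.

**Step 3: self-reduction.** We follow [9]. For $P\subseteq[i]$, let $Z(i,P)$ be the sum of $f(S)\lambda^{|S|}$ over the sets $S$ with $S\cap[i]=P$. It equals $\lambda^{|P|}Z_\lambda(g)$, where $g(U)=f(P\cup U)$ if $U\cap[i]=\emptyset$ and $g(U)=0$ otherwise. This $g$ is monotone, so Step 2 applies to it.

A *trial* starts with $P=\emptyset$. For $i=1,\dots,n$, it estimates $Z(i,P)$ and $Z(i,P\cup\{i\})$, and chooses between $P$ and $P\cup\{i\}$ in proportion to the two estimates. Let $S$ be the final set, let $Q$ be the product of the probabilities of the choices made, and let

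$$\omega=f(S)\lambda^{|S|}/Q .$$

For the analysis, imagine that each trial draws in advance its own table of estimates for all pairs $(i,P)$, although it only computes $2n$ entries. There are fewer than $2^{n+1}$ pairs. Giving each entry failure probability $\beta2^{-n-1}$ makes the whole table accurate with probability at least $1-\beta$. A trial then costs $K\cdot\mathrm{poly}(n)\log(2/\beta)$ steps.

Fix an accurate table. Then $Q$ is the probability of producing $S$, and it is within a factor $\bigl(\frac{8n+1}{8n-1}\bigr)^n<2$ of $p_{f,\lambda}(S)$. Hence

$$\mathbf E[\omega]=Z_\lambda(f),\qquad Z_\lambda(f)/2\le\omega\le2Z_\lambda(f).$$

For part (i), average $\omega$ over $\lceil10/\epsilon^2\rceil$ independent trials. Choose $\beta=\Theta(\epsilon^2)$ so that all tables are accurate with probability at least $9/10$. Given accurate tables, Chebyshev's inequality bounds the probability of relative error more than $\epsilon$ by $1/10$.

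For part (ii), first use Step 2 to compute $\hat Z\in(1\pm\frac18)Z_\lambda(f)$. Accept the outcome of a trial with probability $\omega/(4\hat Z)$. With accurate estimates this number lies in $[1/9,4/7]$, and a trial produces and accepts $S$ with probability exactly $f(S)\lambda^{|S|}/(4\hat Z)$. So the first accepted set has distribution $p_{f,\lambda}$.

Run $O(\log(2/\epsilon))$ trials, and output $\emptyset$ if none is accepted. Taking $\beta=\mathrm{poly}(\epsilon/2)$ small enough, the probability that some estimate is inaccurate or that no trial is accepted is at most $\epsilon/2$. The $L_1$ error is then at most $\epsilon$. ■

## 4 Lower bounds

Section 4.1 sets the parameters of the hidden subcube construction of [16] so as to match Lemma 6. Section 4.2 uses it to show that the exponent in Theorem 3 is optimal.

### 4.1 The hidden subcube

Let $z$ attain the maximum in (1), and let $\delta=\delta(z)$. Recall that $0<z<\delta<1$. Put

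$$j=\lfloor zn\rfloor,\qquad \mathcal B=\{S:|S|<j\},\qquad d=\bigl\lceil\delta n+\log_{1+\lambda}(100n)\bigr\rceil .$$

Parts 3 and 4 of Fact 1 give

$$Z_\lambda(\mathcal B)\le n(1+\lambda)^{\delta n}\le(1+\lambda)^d/100. \tag{7}$$

For $Y\subseteq[n]$, let $F_Y=\mathcal B\cup2^Y$. This family is down-closed. If $Y$ is a uniform set of size $d$, or of size $d+10$, then any fixed $S\notin\mathcal B$ is contained in $Y$ with probability at most

$$\rho:=\binom{d+10}{j}\Big/\binom nj\le(n+1)\,2^{\Phi(d+10,j)-\Phi(n,j)}\le n^{O(1)}2^{-c_\lambda n}. \tag{8}$$

The last step uses $d=\delta n+O(\log n)$ and $j=zn+O(1)$, together with the boundedness of the partial derivatives of $\Phi$ near $(\delta n,zn)$ and $(n,zn)$.

Fix a value $v>0$. We say that a function *hides* $Y$ if it equals $v$ on $\mathcal B$ and vanishes outside $F_Y$. The *null oracle* is $v\mathbf 1_{\mathcal B}$. An algorithm with a budget of $t$ queries is stopped after $t$ queries on the null oracle too, even if that oracle violates its promise.

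**Claim 8** *Suppose that an algorithm makes at most $t$ queries in total to one or two evaluators. Suppose each evaluator hides a random set that is uniform of size $d$ or uniform of size $d+10$; the two sets may be dependent. Except with probability $t\rho$, the execution is identical to the execution with the same coins on null oracles.*

**Proof:** Fix the coins. The queries made to null oracles are then fixed and do not depend on the hidden sets. The two executions agree unless one of these queries lies outside $\mathcal B$ and is a subset of the corresponding hidden set. Each query does so with probability at most $\rho$. ■

### 4.2 A lower bound for counting and sampling

**Theorem 9** *Fix a rational $\lambda>0$. Given an evaluator for a monotone $f\not\equiv0$, a randomized algorithm needs $2^{c_\lambda n}/n^{O(1)}$ queries in the worst case for each of the following tasks:*

*(i) outputting a number in $(1\pm\frac12)Z_\lambda(f)$ with probability at least $4/5$, even if $f$ is $0/1$-valued;*

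*(ii) sampling within $L_1$ distance $1$ of $p_{f,\lambda}$, even if it is promised that $Z_\lambda(f)=1$.*

**Proof:** Let $Y$ be uniform of size $d$, and suppose the algorithm makes at most $t$ queries.

For (i), take $v=1$. By (7), $Z_\lambda(F_Y)\ge100Z_\lambda(\mathcal B)$. A correct algorithm therefore distinguishes the indicator of $F_Y$ from the null oracle with advantage at least $3/5$. Claim 8 gives $t\rho\ge3/5$.

For (ii), take $v=1/Z_\lambda(F_Y)$, which is the same for all $Y$ of size $d$, and let $f=v\mathbf 1_{F_Y}$. By (7), $p_{f,\lambda}$ gives probability at least $0.99$ to $2^Y\setminus\mathcal B$. So the sampler's output lies there with probability at least $0.49$. On the null oracle its output is independent of $Y$, and lies there with probability at most $\rho$. Claim 8 gives $(t+1)\rho\ge0.49$.

In both cases the bound follows from (8). ■

## 5 Testing problems in the evaluator model

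We now take $\lambda=1$ and return to monotone distributions whose evaluators report true probabilities.

**Theorem 10** *Fix $0<\epsilon\le1$. For unknown monotone distributions $p,q$ over $\{-1,1\}^n$ given by evaluators, each of the following problems has worst-case randomized query complexity between $2^{cn}/n^{O(1)}$ and $2^{cn+O(\sqrt{n\log n})}$:*

*(i) producing a draw whose distribution is within $L_1$ distance $\epsilon$ of $p$;*

*(ii) distinguishing $p\equiv q$ from $\|p-q\|_1\ge\epsilon$ with probability at least $4/5$;*

*(iii) estimating $H(p)$ to within $\pm\epsilon$ with probability at least $4/5$.*

**Proof:** Part (i) follows from Theorems 3 and 9.

**Upper bounds.** We use the standard estimators that combine a generator with an evaluator [2, 4]. They rest on the identities

$$\|p-q\|_1=2\,\mathbf E_{S\leftarrow p}\Bigl[\max\Bigl\{0,\,1-\frac{q(S)}{p(S)}\Bigr\}\Bigr],\qquad H(p)=\mathbf E_{S\leftarrow p}\Bigl[\log\frac1{p(S)}\Bigr].$$

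The first random variable lies in $[0,1]$. Capping the second at $\ell=2n+2\log(8/\epsilon)$ changes its mean by at most $2^n\ell2^{-\ell}\le\epsilon/4$. So $\mathrm{poly}(n/\epsilon)$ draws suffice to estimate either quantity to within $\epsilon/3$ with probability $9/10$. Theorem 3 supplies these draws with total $L_1$ error at most $1/10$.

**Lower bounds.** For $|Y|=d$, let $p_Y$ be uniform on $F_Y$, and take $v=1/|F_Y|$.

For (ii), let $Y$ and $Y'$ be independent uniform sets of size $d$. Given $Y$, only $n^{O(1)}$ of the $2^{\Omega(n)}$ choices of $Y'$ satisfy $|Y\cap Y'|>d-10$. For every other choice, (7) gives

$$|F_Y\cap F_{Y'}|\le|\mathcal B|+2^{d-10}\le0.011\,|F_Y|,$$

and so $\|p_Y-p_{Y'}\|_1>1.9$. A correct tester therefore distinguishes $(p_Y,p_Y)$ from $(p_Y,p_{Y'})$ with advantage $3/5-o(1)$. Comparing each pair with null oracles by Claim 8, we see that $t$ queries give advantage at most $2t\rho$.

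For (iii), let $Y'$ be uniform of size $d+10$. Let $q_{Y'}$ equal $v$ on $\mathcal B$ and spread the remaining mass, which is $1-v|\mathcal B|\ge0.99$, evenly over $2^{Y'}\setminus\mathcal B$. This set has at least $2^{d+9}$ elements, whereas $p_Y$ spreads the same mass over at most $2^d$ elements. So the values of $q_{Y'}$ outside $\mathcal B$ are at most $2^{-9}v$.

It follows that $q_{Y'}$ is monotone and that $H(q_{Y'})-H(p_Y)\ge0.99\cdot9>8$. Neither entropy depends on the choice of the hidden set. A correct estimator thus distinguishes $p_Y$ from $q_{Y'}$ with advantage $3/5$, and again Claim 8 bounds the advantage by $2t\rho$.

In both cases (8) gives $t\ge2^{cn}/n^{O(1)}$. ■

## 6 Explicit counting problems

Theorem 3 applies whenever an evaluator can be computed efficiently. It also applies to some families that are not monotone, after a change of representation.

**Theorem 11** *For each class of objects below, a randomized algorithm estimates their number within a factor $1\pm\epsilon$ with probability at least $4/5$. If there is at least one object, it also samples within $L_1$ distance $\epsilon$ of the uniform distribution on them. On inputs of length $s$ it uses time $1.088^n\,\mathrm{poly}(n,s,1/\epsilon)$ and space $\mathrm{poly}(n,s,1/\epsilon)$.*

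*(i) The members of a down-closed or up-closed family of subsets of $[n]$ with a polynomial-time membership test. Examples are the independent sets of an $n$-vertex graph or hypergraph, the dominating sets of an $n$-vertex graph, and the satisfying assignments of a monotone circuit with $n$ inputs.*

*(ii) The members of a family $\mathcal C$ of subsets of $[n]$ that is closed under intersection, provided that in polynomial time one can find the smallest member containing a given set, or report that there is none.*

*(iii) The satisfying assignments of a Horn formula or a 2-CNF formula in $n$ variables.*

**Proof:** For (i), take complements if necessary, and apply Theorem 3 with $\lambda=1$ to the indicator function. All numbers that arise are rationals with $\mathrm{poly}(n,1/\epsilon)$ bits, and the coins can be simulated with negligible error using that many fair bits. By Claim 2, the factor $2^{O(\sqrt{n\log n})}$ is absorbed in $1.088^n$.

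For (ii), we use the folklore observation that suitably chosen generators of closed sets form a down-closed family. Write $\mathrm{cl}(S)$ for the smallest member of $\mathcal C$ containing $S$, when it exists. Give $S$ the cost $\sum_{i\in S}2^i$, so that distinct sets have distinct costs. Let $F$ consist of the sets $S$ for which $\mathrm{cl}(S)$ exists and $S$ is the cheapest set with that closure. Then $\mathrm{cl}$ is a bijection from $F$ to $\mathcal C$.

To see that $F$ is down-closed, let $U\subseteq S\in F$. The closure of $U$ exists, since $\mathrm{cl}(S)$ contains $U$. Suppose that a cheaper set $U'$ had the same closure as $U$. A member of $\mathcal C$ contains $U'$ exactly when it contains $U$. So $(S\setminus U)\cup U'$ would have the same closure as $S$ and a smaller cost, a contradiction.

To test whether $S\in F$, compute $\mathrm{cl}(S)$, and reject if it does not exist. Starting from $\mathrm{cl}(S)$, go through $i=n,\dots,1$ and delete $i$ whenever this leaves the closure unchanged. The sets with closure $\mathrm{cl}(S)$ form an up-closed family of subsets of $\mathrm{cl}(S)$, and each element costs more than all smaller elements together. So this procedure ends at the cheapest such set, which we compare with $S$. Part (i) now applies to $F$.

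For (iii), identify an assignment with its set of true variables. The solutions of a Horn formula are closed under intersection, and unit propagation computes closures, so (ii) applies. Given a 2-CNF formula, find a solution in polynomial time, answering 0 if there is none. Negate variables so that this solution becomes the all-false assignment. Every clause then contains a negative literal, and hence at most one positive literal, so the formula is Horn. ■
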